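# The price of polynomial time in joint risk minimization for instance-dependent positive-unlabeled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In positive-unlabeled (PU) learning only some positive examples carry a label, and the chance of being labeled may depend on the features. In the double logistic model both this chance and the class posterior are logistic. The global minimizer of the joint empirical risk over an $\ell_1$ ball of radius $w$ is known to have excess risk $O(w\sqrt{\log p/n})$, but this risk is not convex. We ask how much of the guarantee can be kept in polynomial time, and we answer the question for centrally symmetric features. A one-pass algorithm attains excess risk $w^2\sqrt{\log p/n}$, up to logarithmic factors, for every symmetric distribution with sub-Gaussian coordinates. It needs no density, margin or eigenvalue condition. Under the planted clique conjecture, no polynomial-time estimator improves this rate by a power of $n$. The algorithm works outside the double logistic family, and this is necessary: unless NP = RP, no polynomial-time method that returns two coefficient vectors is uniformly risk consistent, even if $w$ is an arbitrarily small power of $n$.

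*Keywords:* positive-unlabeled learning, propensity score, double logistic model, excess risk, computational lower bounds

## 1. Introduction

### 1.1. PU learning and the joint risk

A PU sample consists of feature vectors $X\in\mathbb R^p$ and label indicators $S$. A labeled example is positive, while an unlabeled one may belong to either class. Disease registries are of this kind, since a missing diagnosis does not exclude the disease. The observable probability of a label is the product of the class posterior and the propensity score, that is, the probability that a positive example is labeled.

Rejchel, Teisseyre and Mielniczuk [1] take both factors to be logistic and study the minimizer $\tilde\theta$ of the joint empirical risk over an $\ell_1$ ball of radius $w$. Suppose that the ball contains the true parameter and the features are sub-Gaussian with parameter $\mu$. The proof of their Theorem 1 then bounds the excess risk $R$ by
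$$\mathbb E R(\tilde\theta)\le C\mu w\sqrt{\log p/n}.\tag{1}$$
This concerns a global minimizer of a non-convex function. Their practical algorithm JERM is a different procedure, to which (1) does not apply. It is therefore natural to ask what replaces (1) when the estimator must be computed in polynomial time.

### 1.2. Related works

Instance-dependent PU models are usually fitted by EM or by alternating optimization, as in SAR-EM [2], LBE [3], TM [4] and JERM [1]. Furmańczyk et al. [4] prove identifiability up to interchange of the two factors and the existence of consistent local optima. They also show that each step of TM is consistent when its input is. Tomo et al. [5] study the same model as zero-inflated logistic regression. They extend the identifiability result and give conditions for the maximum likelihood estimate to exist. To our knowledge, no earlier algorithm has a risk guarantee with time and sample size polynomial in both $p$ and $w$ for general symmetric features.

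In learning theory, kernel methods learn small sigmoid networks under general distributions, at a cost at least exponential in the norm of the weights [6, 7]. As the weights grow, the double logistic model tends to an intersection of two homogeneous halfspaces. Baum [8] learned such intersections under symmetric distributions by pairing $x$ with $-x$ and fitting a quadratic form. Later work covers log-concave [9] and factorizable [10] distributions. These three results concern deterministic labels, whereas here every label is random and its probability has to be estimated. Symmetry is also used in [11], for ReLU networks.

We borrow the pairing from Baum. We represent two linear forms by their sum and product, as Chen et al. [12] do in mixed regression. Updating a predictor by residuals instead of likelihood gradients follows GLM-tron [13]. Our multiplicative update is a variant of the second-order rule of [14], with the function used by Catoni [15].

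Quadratic gaps between statistical and computational limits are known for sparse PCA [16, 17], and for sparse mixtures and phase retrieval [18, 19]. Our lower bound starts from [17] and uses a Gaussian mixture identity of Pólya–Gamma type [20]. Reductions from set splitting to fitting two units go back to Blum and Rivest [21].

### 1.3. Contribution and proposed method

The two linear predictors are the roots of a quadratic polynomial whose coefficients are linear and quadratic in $x$. The proposed method, QRT (**Q**uadratic **R**oot **T**racking), learns these coefficients and predicts from the roots. The main new step is Lemma 1. It exhibits a residual, built from the smaller root, that points on average towards the true coefficients from every inaccurate starting point. This includes points where the roots are complex.

The contributions are the following.

1. QRT attains excess risk $w^2\sqrt{\log p/n}$, up to logarithmic factors, in $O(np^2)$ operations (Theorem 1).
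2. Its output estimates the posterior and the propensity score up to interchange at each point. For Gaussian features with bounded signal, only one global interchange remains (Theorem 2).
3. Under the planted clique conjecture, the exponent of this rate is optimal among polynomial-time estimators (Theorem 3).
4. Unless NP = RP, polynomial-time estimators inside the double logistic family are not uniformly risk consistent (Theorem 4).

## 2. Positive-unlabeled learning via quadratic root tracking

### 2.1. Preliminaries

We observe iid copies $(X_i,S_i)$, $i\le n$, of $(X,S)$, where $p\ge2$. The class $Y\in\{0,1\}$ is hidden and $S\le Y$. Put
$$y(x)=P(Y=1|X=x),\qquad e(x)=P(S=1|Y=1,X=x).$$
Then $s(x)=P(S=1|X=x)=y(x)e(x)$. Let $\sigma(t)=1/(1+e^{-t})$. The symbols $C,c$ denote positive absolute constants, and $|\cdot|_1$ is the sum of absolute values of the entries.

**Assumption 1.** We have $y(x)=\sigma(\beta_*^\top x)$ and $e(x)=\sigma(\gamma_*^\top x)$, where $\theta_*=(\beta_*,\gamma_*)$ satisfies $|\theta_*|_1\le w$.

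**Assumption 2.** Each coordinate $X^{(j)}$ satisfies $\mathbb E\exp(tX^{(j)})\le\exp(\mu^2t^2/2)$ for all $t$.

**Assumption 3.** The vectors $X$ and $-X$ have the same distribution.

The first two assumptions come from [1]. We omit the ordering $|\beta_*|_1>|\gamma_*|_1$ imposed there, which only serves to name the factors. Assumption 3 is additional. It allows discrete and arbitrarily correlated features, and their distribution need not be known.

For $f:\mathbb R^p\to[0,1]$, the joint risk and the excess risk are
$$Q(f)=-\mathbb E\big[S\log f(X)+(1-S)\log(1-f(X))\big],\qquad R(f)=Q(f)-Q(s).$$
For $f(x)=\sigma(\beta^\top x)\sigma(\gamma^\top x)$ these are the quantities in [1]. Write $h^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$. We use two standard inequalities:
$$2\,\mathbb E(f(X)-s(X))^2\le R(f)\le\big(2+\log(1/\epsilon)\big)\,\mathbb E h^2(s(X),f(X)).\tag{2}$$
The first is Pinsker's. The second holds when $\epsilon\le f\le1-\epsilon$ [22, Lemma 5].

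Since $\sigma(-t)=1-\sigma(t)$, we have $s(-x)=(1-y(x))(1-e(x))$. Hence
$$y(x)+e(x)=1+s(x)-s(-x),\qquad y(x)e(x)=s(x).\tag{3}$$
Thus the values of $s$ at $\pm x$ determine the unordered pair $\{y(x),e(x)\}$.

### 2.2. Proposed algorithm: QRT

The algorithm works with pairs $m=(v,M)\in\mathbb R^p\times\mathbb R^{p\times p}$. The truth corresponds to $m_*=(\beta_*+\gamma_*,\ \beta_*\gamma_*^\top)$.

Fix a level $T\ge1$. Given $m$ and $x$, let $\bar x$ be the element of $\{x,-x\}$ with $v^\top\bar x\ge0$. In case of a tie, take the lexicographically larger one. Define
$$U=v^\top\bar x,\qquad q=\bar x^\top M\bar x,\qquad t=\min\Big\{T,\ \tfrac12\Big(U-\sqrt{(U^2-4q)_+}\Big)\Big\},$$
$$t'=U-t,\qquad \rho=t^2-Ut+q=q-tt'.$$
So $t$ is the smaller root of $r^2-Ur+q$, or the real part of the roots, truncated at $T$. It follows that
$$t'\ge|t|,\qquad \rho\ge0,\qquad \rho>0\ \text{ only if }\ t\in\{T,U/2\},\qquad t^2\le|q|.\tag{4}$$
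For the last claim, $t\ge0$ gives $t^2\le tt'\le q$, while $t<0$ gives $\rho=0$ and $t^2\le|tt'|=|q|$.

The prediction made by $m$ is
$$s_m(\bar x)=\sigma(t)\sigma(t'),\qquad s_m(-\bar x)=\sigma(-t)\sigma(-t').$$
An observation $(x,S)$ yields two residuals,
$$(\xi,\zeta)=\begin{cases}\Big(3(1+e^t)e^{-U}S,\ \dfrac{S-\sigma(t)}{1+\rho}\Big)&\text{if }x=\bar x,\\[2mm]\Big(-3(1+e^t)S,\ \dfrac{e^tS}{1+\rho}\Big)&\text{otherwise.}\end{cases}$$
They define a reward, which is linear in its argument $(v',M')$:
$$g(v',M')=\xi\,v'^\top\bar x+\zeta\,\big(\bar x^\top M'\bar x-t\,v'^\top\bar x\big).\tag{5}$$

Let $\mathbf 1_j$ be the $j$-th coordinate vector. Let $\mathcal A$ consist of the $2p+2p^2$ pairs $(\pm2w\mathbf 1_j,0)$ and $(0,\pm w^2\mathbf 1_j\mathbf 1_l^\top)$. Its convex hull contains $m_*$, because $|\beta_*+\gamma_*|_1\le w$ and $|\beta_*\gamma_*^\top|_1\le w^2/4$.

**Algorithm 1 (QRT).** Input: the sample, $w$, a level $T$, a step size $\eta$ and a clipping level $\epsilon$.

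1. Let $\pi_1$ be the uniform distribution on $\mathcal A$.
2. For $i=1,\dots,n$:
   - set $m_i=\sum_{A\in\mathcal A}\pi_i(A)A$;
   - compute the reward $g_i$ in (5) from $m_i$ and $(X_i,S_i)$;
   - set $\pi_{i+1}(A)\propto\pi_i(A)\big[1+\eta g_i(A)+\eta^2g_i(A)^2/2\big]$.
3. Return $\hat s=\epsilon+(1-2\epsilon)\,n^{-1}\sum_i s_{m_i}$.

Training takes $O(np^2)$ arithmetic operations, counting $\exp$ and the square root as such. So does evaluation of $\hat s$ at a point.

### 2.3. Theoretical analysis of QRT

Put $\kappa=\max(1,\mu w)$ and $\epsilon=\kappa^2\sqrt{\log p/n}$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\epsilon\le1/e$. Run QRT with $e^{-T}=\epsilon\log(1/\epsilon)$ and $\eta=c\,e^{-T}\kappa^{-4}T^{-2}$, where $c$ is a sufficiently small absolute constant. Then*
$$\mathbb E R(\hat s)\le C\epsilon\log^2(1/\epsilon).$$
*In particular, for bounded $\mu$, QRT is risk consistent if $\log p=o(n)$ and $w=o\big((n/\log p)^{1/4}\big)$.*

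To estimate the posterior we solve (3) with $\hat s$ in place of $s$:
$$\hat y_\pm(x)=k(x)\pm\sqrt{(k(x)^2-\hat s(x))_+},\qquad k(x)=\tfrac12\big(1+\hat s(x)-\hat s(-x)\big).$$
The targets are $y_+=\max(y,e)$ and $y_-=\min(y,e)$.

For Gaussian features the roots can be matched across different points. Let $\hat d=\sigma^{-1}(\hat y_+)-\sigma^{-1}(\hat y_-)$, set to zero where it is undefined. Take one further independent feature vector $X'$. Put $(\hat y_1,\hat y_2)(x)=(\hat y_+,\hat y_-)(x)$ if
$$\hat d\big((x+X')/\sqrt2\big)\ge\hat d\big((x-X')/\sqrt2\big),\tag{6}$$
and interchange the two values otherwise. Below, $\mathbb E_X$ averages over a new $X$ only.

**Theorem 2.** *Under the conditions of Theorem 1 the following hold.*

*(a) $\mathbb E\,(\hat y_\pm(X)-y_\pm(X))^4\le C\epsilon\log^2(1/\epsilon)$.*

*(b) Suppose that $X$ is Gaussian with arbitrary covariance, the variances of $\beta_*^\top X$ and $\gamma_*^\top X$ stay bounded, and $\epsilon\to0$. Then $\min_{j=1,2}\mathbb E_X|\hat y_j(X)-y(X)|\to0$ in probability.*

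*Proof of Theorem 2.* (a) Let $d=|\hat s(x)-s(x)|+|\hat s(-x)-s(-x)|\le2$. Replacing $\hat s$ by $s$ changes $k$ by at most $d/2$ and $k^2-\hat s$ by at most $2d$. By (3),
$$|\hat y_\pm(x)-y_\pm(x)|\le d/2+\sqrt{2d}\le3\sqrt d.$$
Symmetry and (2) give $\mathbb E_Xd^2\le2R(\hat s)$. Now apply Theorem 1.

(b) Put $\Delta=(\beta_*-\gamma_*)^\top X$ and $\Delta'=(\beta_*-\gamma_*)^\top X'$. The vectors $(X\pm X')/\sqrt2$ are distributed as $X$, and both linear predictors are bounded in probability. By (a), the difference of the two sides of (6) at $x=X$ is
$$\frac{|\Delta+\Delta'|-|\Delta-\Delta'|}{\sqrt2}+o_P(1)=\sqrt2\,\mathrm{sign}(\Delta\Delta')\min(|\Delta|,|\Delta'|)+o_P(1).$$
Let $B$ be the event that (6) disagrees with the sign of $\Delta\Delta'$. Then $1_B\min(|\Delta|,|\Delta'|)=o_P(1)$. Either $\Delta=0$ almost surely or $\Delta/\Delta'$ is standard Cauchy, so $1_B|\Delta|=o_P(1)$.

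Take $j=1$ if $\Delta'>0$ and $j=2$ otherwise. Outside $B$, the root $\hat y_j(X)$ is the one that estimates $y(X)$. On $B$ the additional error is at most $|y(X)-e(X)|\le|\Delta|$. All errors are bounded, so the claim follows. ∎

Part (b) needs more than symmetry. Let $X$ be uniform on $\{\pm1\}^2$. The parameters $((2,1),(0,1))$ and $((1,2),(1,0))$ give the same $s$. Their factors agree at $\pm(1,1)$ and are interchanged at $\pm(1,-1)$.

The proof of Theorem 1 rests on the next lemma. One quantity controls the prediction error, the progress towards $m_*$ and the noise of the update.

**Lemma 1.** *Suppose that Assumptions 1–3 hold and $T\ge1$. There is a measurable, locally bounded function $\psi\ge0$ with the following property. For every $m$, with $\xi,\zeta,g$ computed from $m$ and $(X,S)$,*

*(a) $\mathbb E h^2(s(X),s_m(X))\le C\psi(m)$;*

*(b) $\mathbb E[g(m_*)-g(m)]\ge\psi(m)/2-e^{-T}$;*

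*(c) $\mathbb E(\xi^2+\zeta^2)\le C(1+e^T\psi(m))$, and $\xi^2+\zeta^2\le40e^{2T}$ always.*

The lemma is proved in Appendix A.

*Proof of Theorem 1.* Write $\ell=\log(1/\epsilon)\ge1$, so that $T=\ell-\log\ell\in[1,\ell]$.

We start with a regret bound. Let $\phi(r)=1+r+r^2/2$. Since $\phi(r)\phi(-r)=1+r^4/4\ge1$, we have $\log\phi(r)\ge r-r^2/2$ for all real $r$. The normalizing constants of the update telescope. Hence, for every $A\in\mathcal A$,
$$\sum_i\log\phi(\eta g_i(A))-\log|\mathcal A|\le\sum_i\log\sum_{A'}\pi_i(A')\phi(\eta g_i(A')).$$
Use $\log u\le u-1$ on the right. Then average over $A$ with respect to a distribution $\pi_*$ with mean $m_*$. As $g_i$ is linear,
$$\sum_i[g_i(m_*)-g_i(m_i)]\le\frac{\log|\mathcal A|}{\eta}+\frac\eta2\sum_i\sum_A(\pi_*(A)+\pi_i(A))\,g_i(A)^2.\tag{7}$$

Next we bound the second moments. Condition on the first $i-1$ observations, write $X$ for $X_i$, and put $Z=\xi^2+\zeta^2$. By (5), $g_i(A)^2\le ZF_A$. Depending on the type of $A$,
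$$F_A=4w^2(X^{(j)})^2(1+t^2)\qquad\text{or}\qquad F_A=w^4(X^{(j)}X^{(l)})^2.$$
Assumption 2 gives $\|X^{(j)}\|_{L^r}\le C\mu\sqrt r$ for $r\ge1$. By (4), $t^2\le|X^\top M_iX|$, where $|M_i|_1\le w^2$. The Minkowski and Cauchy–Schwarz inequalities therefore give $\|F_A\|_{L^r}\le C\kappa^4r^2$. Hölder's inequality with $r=2T$ and Lemma 1(c) yield
$$\mathbb E g_i(A)^2\le\|F_A\|_{L^r}\,(40e^{2T})^{1/r}(\mathbb EZ)^{1-1/r}\le C_1\kappa^4T^2\big(1+e^T\psi(m_i)\big).$$

Let $\bar\psi=n^{-1}\sum_i\mathbb E\psi(m_i)$, which is finite, and fix $c\le1/(4C_1)$. Taking expectations in (7) and applying Lemma 1(b), we obtain
$$\frac{\bar\psi}2-e^{-T}\le\frac{\log|\mathcal A|}{\eta n}+\frac{e^{-T}+\bar\psi}4.$$
Since $\log|\mathcal A|\le4\log p$, this gives
$$\bar\psi\le C\big(e^{-T}+\epsilon^2T^2e^T\big)\le C\epsilon\ell.$$
The function $h^2$ is convex in its second argument and at most 2. So Lemma 1(a) gives $\mathbb Eh^2(s(X),\hat s(X))\le C\bar\psi+4\epsilon$. The second inequality in (2) finishes the proof. ∎

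## 3. Computational lower bounds

### 3.1. Setting and results

For $\alpha>0$, let $\mathcal P_n(\alpha)$ be the class of laws of $(X,S)$ that satisfy Assumptions 1–3 with $p\le n$, $\mu=2$ and $w=n^\alpha$. An estimator is *polynomial-time* if both training and evaluation at a point take randomized polynomial time.

The planted clique conjecture concerns a clique of size $o(\sqrt N)$ planted in the random graph $G(N,1/2)$. It says that no randomized polynomial-time test detects such a clique.

**Theorem 3.** *Assume the planted clique conjecture. Let $0<\alpha<1/4$ and $\delta>0$. No polynomial-time estimator $\hat f$ satisfies*
$$\sup_{\mathcal P_n(\alpha)}\mathbb ER(\hat f)=O(n^{2\alpha-1/2-\delta}).$$

**Theorem 4.** *Assume NP ≠ RP. There is an absolute constant $c>0$ such that, for every $\alpha>0$, every polynomial-time estimator that returns vectors $\hat\beta,\hat\gamma$ and predicts $\hat f(x)=\sigma(\hat\beta^\top x)\sigma(\hat\gamma^\top x)$ satisfies*
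$$\limsup_{n\to\infty}\ \sup_{\mathcal P_n(\alpha)}\mathbb ER(\hat f)\ge c.$$

Table 1 compares the bounds. The classes increase with $\alpha$, so for $\alpha\ge1/4$ Theorem 3 excludes every polynomially decaying rate. The global minimizer has such a rate for all $\alpha<1/2$. Theorem 4 covers JERM, LBE, SAR-EM and TM when they fit the model of Assumption 1 and stop after polynomially many steps.

*Table 1. Worst-case expected excess risk over $\mathcal P_n(\alpha)$, for $0<\alpha<1/4$.*

| Estimator | Excess risk |
|---|---|
| Global minimizer [1] | at most $n^{\alpha-1/2+o(1)}$ |
| Polynomial-time | $n^{2\alpha-1/2+o(1)}$ by QRT, with optimal exponent under planted clique |
| Polynomial-time, returning $(\hat\beta,\hat\gamma)$ | does not tend to zero, unless NP = RP |

Both proofs use instances with $\gamma_*=-\beta_*$. They only need the expected squared error in (2), which is continuous in $\theta_*$ for a fixed law of $X$. The theorems therefore remain true under the ordering $|\beta_*|_1>|\gamma_*|_1$.

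### 3.2. Proofs

We use the following consequence of Brennan and Bresler [17, Theorem 1.2 and Corollary 8.1], who prove it for a narrower alternative. As usual in such reductions, real arithmetic and sampling from standard distributions have unit cost.

> Assume the planted clique conjecture, and fix $0<\lambda<1/2$ and $\delta'>0$. Consider $3n$ iid vectors in $\mathbb R^n$, with null distribution $N(0,I)$. Let the alternative consist of all $N(0,I+\tau\nu\nu^\top)$ where $n^{\lambda-1/2-\delta'}\le\tau\le1$ and $\nu$ is a unit vector with at most $n^\lambda$ nonzero entries. Then no randomized polynomial-time test has both error probabilities tending to zero.

The next lemma turns such vectors into PU data. It is proved in Appendix B.

**Lemma 2.** *Let $n\ge3$, $0<\tau\le1$ and $0<V\le\tau/\log n$. There is a randomized polynomial-time map $Z\mapsto(X,S)$, depending only on $(n,\tau,V)$, with two properties.*

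*(a) If $Z\sim N(0,I)$, then $X$ and $S$ are independent.*

*(b) If $Z\sim N(0,I+\tau\nu\nu^\top)$ for a unit vector $\nu$, then $(X,S)$ is within total variation $Cn^{-2}$ of a law satisfying Assumptions 1–3 with $\mu=2$ and*
$$|\theta_*|_1\le2\sqrt V|\nu|_1,\qquad \mathrm{Var}\,s(X)\ge c_0V^2.$$
*Here $c_0>0$ is an absolute constant.*

*Proof of Theorem 3.* Suppose that $\hat f$ exists. We may assume $\delta<\alpha$. Set
$$\lambda=\alpha+1/4,\qquad \tau_0=n^{\lambda-1/2-\delta/3},\qquad V=\tau_0/\log n.$$
Then $V^2=n^{2\alpha-1/2-2\delta/3}/\log^2n$. So $\hat f$ has expected excess risk $o(V^2)$, and $nV^4\ge n^{2\alpha}$ for large $n$.

Take a grid of mesh $n^{-2}$ in $[\tau_0,1]$. For each grid value, transform the $3n$ vectors by Lemma 2 and train $\hat f$ on $n$ of the resulting examples. Arrange the others in $n$ pairs $(X_i,S_i),(X_i',S_i')$ and compute
$$W=\frac1{2n}\sum_{i=1}^n(S_i-S_i')\big(\hat f(X_i)-\hat f(X_i')\big).$$
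Reject the null if $W>c_0V^2/4$ for some grid value.

Given $\hat f$, the mean of $W$ is $\mathrm{Cov}(S,\hat f(X))$. By Hoeffding's inequality, a deviation of $c_0V^2/4$ from this mean has probability at most $2\exp(-cn^{2\alpha})$. Under the null the mean is zero. A union bound over the grid shows that the first error tends to zero.

Under the alternative, consider the grid value nearest to the true $\tau$. Replacing $\tau$ by it changes the law of one vector by $O(n^{-2})$ in total variation. Up to total variation $O(1/n)$, the transformed examples are thus iid from the law in Lemma 2(b). For large $n$ that law belongs to $\mathcal P_n(\alpha)$, because
$$2\sqrt V|\nu|_1\le2\sqrt{Vn^\lambda}\le n^\alpha.$$
By (2), $\mathbb E_X(\hat f-s)^2=o_P(V^2)$. By the Cauchy–Schwarz inequality, with probability tending to one,
$$\mathrm{Cov}(S,\hat f(X))=\mathrm{Cov}(s(X),\hat f(X))\ge\tfrac12\mathrm{Var}\,s(X)\ge c_0V^2/2.$$
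So the second error also tends to zero, uniformly over the alternative. This contradicts the quoted result with $\delta'=\delta/3$. ∎

*Proof of Theorem 4.* We use the hardness of set splitting [23]. For some constant $c_1>0$, it is NP-hard to distinguish the following 3-uniform hypergraphs:

- those having a 2-coloring with no monochromatic edge;
- those in which every 2-coloring leaves at least a fraction $c_1$ of the edges monochromatic.

Take a hypergraph on $p$ vertices. To generate $X$, choose a uniformly random edge $\{i,j,l\}$, and then choose uniformly among the eight vectors
$$\pm\mathbf 1_i,\quad\pm\mathbf 1_j,\quad\pm\mathbf 1_l,\quad\pm(\mathbf 1_i+\mathbf 1_j+\mathbf 1_l).$$
Draw $S$ independently of $X$, with mean $s_1=\sigma(1)\sigma(-1)$. Assumptions 2 and 3 hold.

If $\beta_*\in\{\pm1\}^p$ is a coloring with no monochromatic edge, then $|\beta_*^\top X|=1$ always. So Assumption 1 holds with $\gamma_*=-\beta_*$ and $w=2p$. For $n=(2p)^{\lceil1/\alpha\rceil}$ the law belongs to $\mathcal P_n(\alpha)$. Generating the sample does not require knowledge of $\beta_*$.

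Run the estimator and color vertex $j$ by the sign of $\hat\beta_j$. Let $F$ be the fraction of monochromatic edges. Apply (3) to $\hat f$. Roots depend continuously on coefficients, so there is an absolute $c_2>0$ such that
$$|\hat f(x)-s_1|\le c_2\ \text{ and }\ |\hat f(-x)-s_1|\le c_2\quad\Longrightarrow\quad\tfrac12<|\hat\beta^\top x|<\tfrac32.$$
On a monochromatic edge the conclusion cannot hold for the three coordinate vectors and also for their sum. Hence one of its eight points has error above $c_2$, and (2) gives $R(\hat f)\ge c_2^2F/4$.

Suppose that $\sup_{\mathcal P_n(\alpha)}\mathbb ER(\hat f)\le c_1c_2^2/8$ for all large $n$. By Markov's inequality, $F<c_1$ with probability at least $1/2$ on large hypergraphs of the first kind. This never happens on those of the second kind. Thus NP = RP. ∎

## 4. Conclusions

For symmetric features, the requirement of polynomial time replaces the radius $w$ in the risk bound of [1] by $w^2$. QRT attains this rate up to logarithmic factors. Under the stated complexity assumptions its exponent is optimal, and it cannot be attained inside the double logistic family.

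These are worst-case results, and we have not tested QRT numerically. As in the theory of [1], the model has no intercept, so symmetry forces $P(Y=1)=1/2$. Removing symmetry is the main open problem. The model would then contain, as a limiting case, intersections of two halfspaces with a margin under general distributions. To our knowledge no polynomial-time algorithm is known for that problem (see [10]).

## Appendix A. Proof of Lemma 1

Condition on $\bar X=\bar x$. If $\bar x=0$, then $s_m(0)=s(0)$, the reward vanishes and $\xi^2+\zeta^2\le37$, so the conditional versions of (a)–(c) are immediate. Otherwise, by Assumption 3, $X$ equals $\bar x$ or $-\bar x$ with probability $1/2$ each.

Write
$$a=\beta_*^\top\bar x,\quad b=\gamma_*^\top\bar x,\quad u=a+b,\quad z=\sigma(t),\quad s_\pm=s(\pm\bar x),\quad f_\pm=s_m(\pm\bar x).$$
Then $s_+=e^us_-$ and $f_+=e^Uf_-$. Define
$$L=e^{-U}s_+-s_-,\qquad \Gamma=L(u-U),\qquad J=s_++e^ts_--z,\qquad \chi=(a-t)(b-t).$$
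Substitute $e^t=z/(1-z)$, and use $\sigma(a)-z=z\,\sigma(-a)(e^{a-t}-1)$. This gives
$$J=\frac{(\sigma(a)-z)(\sigma(b)-z)}{1-z}=z\,e^ts_-\,(e^{a-t}-1)(e^{b-t}-1).\tag{8}$$
In particular, $J$ has the sign of $\chi$. Also $u-U=\log(e^{-U}s_+/s_-)$, so
$$\Gamma=s_-(u-U)(e^{u-U}-1)\ge\frac{L^2}{\max(e^{-U}s_+,\,s_-)}\ge\Big(\sqrt{e^{-U}s_+}-\sqrt{s_-}\Big)^2.\tag{9}$$
Put
$$K=|J|\min(1,|\chi|),\qquad \Psi=K+(1+e^t)\Gamma,\qquad \psi(m)=\mathbb E\Psi.$$
The function $\psi$ is locally bounded, since $|J|\le1+e^T$ and $\Gamma\le|u-U|$.

**Proof of (a).** We have $J+e^tL=s_+(1+e^{-t'})-z$. Hence
$$s_+-f_+=\sigma(t')\,(J+e^tL).\tag{10}$$
Let $D=z(2-s_+-f_+)$ and $H(r)=\min(r^2/D,|r|)$. Since $t'\ge0$, we have $z/2\le f_+\le z$, and so $D\ge z(1-z)$. Moreover,
$$h^2(s_+,f_+)\le\min\Big\{\frac{2(s_+-f_+)^2}{(s_++f_+)(2-s_+-f_+)},\ 2|s_+-f_+|\Big\}\le4H(s_+-f_+).$$
By (10), the right side is at most $16\max\{H(J),H(e^tL)\}$.

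We claim that $H(J)\le2K$. This is clear if $|\chi|\ge1$. Otherwise we may assume $|b-t|<1$. From $\sigma'(t+r)\le e^{|r|}\sigma'(t)$ we get
$$|\sigma(b)-z|\le2|b-t|\,z(1-z).$$
From $\sigma'\le1-\sigma$ we get
$$|\sigma(a)-z|\le|a-t|\max(1-\sigma(a),1-z)\le|a-t|(2-s_+-f_+).$$
By (8), $|J|\le2|\chi|D$, which proves the claim.

Next, $\max(e^{-U}s_+,s_-)\le e^{-U}+|L|$, and $e^{-t'}\le e^{-|t|}\le4z(1-z)\le4D$. So (9) gives
$$e^t\Gamma\ge\frac{(e^tL)^2}{e^{-t'}+e^t|L|}\ge\frac{H(e^tL)}5.$$
Altogether, $h^2(s_+,f_+)\le80\Psi$.

At the point $-\bar x$, (9) and $f_-=e^{-U}f_+$ give
$$|\sqrt{s_-}-\sqrt{f_-}|\le\sqrt\Gamma+h(s_+,f_+).$$
Since $t'\ge-t$, we have $f_-\le\sigma(-t)\sigma(t)\le1/4$. This implies
$$|\sqrt{1-s_-}-\sqrt{1-f_-}|\le\sqrt3\,|\sqrt{s_-}-\sqrt{f_-}|.$$
Hence $h^2(s_-,f_-)\le8\Gamma+8h^2(s_+,f_+)\le C\Psi$. Averaging over $\bar X$ proves (a).

**Proof of (b).** We have $ab-q-t(u-U)=\chi-\rho$. So (5) gives $g(m_*)-g(m)=\xi(u-U)+\zeta(\chi-\rho)$, and
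$$2\,\mathbb E[g(m_*)-g(m)\mid\bar x]=3(1+e^t)\Gamma+G,\qquad G=\frac{J(\chi-\rho)}{1+\rho}.\tag{11}$$
If $\chi\le0$ or $\rho=0$, then $G=|J|(|\chi|+\rho)/(1+\rho)\ge K$.

It remains to consider $\chi>0$ and $\rho>0$. Then $J>0$ and $G\ge-J\ge K-2J$. We show that in this case
$$J\le e^t\Gamma+e^{-T}.\tag{12}$$
Let $\Lambda(r)=r(e^r-1)$, so that $\Gamma=s_-\Lambda(u-U)$. For $A,B$ of the same sign,
$$(e^A-1)(e^B-1)\le\Lambda(A+B).$$
For negative $A,B$, this follows from $1-e^A\le1-e^{A+B}$ and $1-e^B\le|A+B|$. For positive $A,B$, write the left side as $(e^{A+B}-e^B)(1-e^{-B})$ and bound the factors by $e^{A+B}-1$ and $A+B$. Thus (8) gives $J\le e^ts_-\Lambda(u-2t)$. By (4), there are three cases.

- If $a,b<t$, then $u-U\le u-2t<0$. As $\Lambda$ decreases on $(-\infty,0]$, we get $J\le e^t\Gamma$.
- If $a,b>t$ and $t=U/2$, then $u-2t=u-U$, and again $J\le e^t\Gamma$.
- If $a,b>t$ and $t=T$, the first form of (8) gives $J\le1-z\le e^{-T}$.

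This proves (12). In all cases, therefore, (11) is at least $\Psi-2e^{-T}$, and (b) follows.

**Proof of (c).** If $X=\bar x$, then $|\xi|\le3(e^{-U}+e^{-t'})\le6$ and $|\zeta|\le1$. If $X=-\bar x$, then
$$\xi^2+\zeta^2\le10(1+e^t)^2S\le40e^{2T}.$$
By (9), $s_-\le2e^{-U}+2\Gamma$. Since $U\ge\max(0,2t)$, we have $(1+e^t)^2e^{-U}\le4$. Hence
$$(1+e^t)^2s_-\le8+4e^T(1+e^t)\Gamma\le8+4e^T\Psi.$$
Averaging proves (c). ∎

## Appendix B. Proof of Lemma 2

Euler's product for $\sinh$ gives
$$1+2\cosh a=\frac{\sinh(3a/2)}{\sinh(a/2)}=3\prod_{j\ge1,\ 3\nmid j}\Big(1+\frac{9a^2}{4\pi^2j^2}\Big).$$
Let $E_j$ be iid standard exponential variables. Then
$$\frac1{1+2\cosh a}=\frac13\,\mathbb E e^{-\Omega a^2/2},\qquad \Omega=\sum_{j\ge1,\ 3\nmid j}\frac{9E_j}{2\pi^2j^2}.\tag{13}$$
Since $9<\pi^2$, we have $\mathbb Ee^{2\Omega}<\infty$. Let $\Omega'$ be the minimum of $\log n$ and the partial sum over $j\le n^2$. Then $\mathbb E|\Omega-\Omega'|\le Cn^{-2}$.

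The map has three steps.

1. Propose $(S,\omega)=(0,0)$ with probability $3/4$, and $(S,\omega)=(1,\Omega')$ otherwise.
2. Accept with probability $(1+\omega V)^{-1/2}$, and otherwise return to step 1.
3. Define $\tau_\omega$ by $1+\tau_\omega=(1+\tau)/(1+\omega V)$. With an independent $G\sim N(0,I)$, output $S$ and
$$X=\sqrt{\tau_\omega/\tau}\,Z+\sqrt{1-\tau_\omega/\tau}\,G.$$

Here $0\le\tau_\omega\le\tau$, because $\omega V\le\tau$. Accepting the $n$-th proposal unconditionally bounds the running time and changes the law by at most $4^{-n}$. If $Z\sim N(0,I)$, then $X\sim N(0,I)$ whatever $(S,\omega)$ is. This proves (a).

For (b), let $\varphi_r$ be the density of $N(0,I+r\nu\nu^\top)$. Put
$$\beta_*=-\gamma_*=\sqrt{V/(1+\tau)}\;\nu,\qquad a=\beta_*^\top x.$$
Then $a\sim N(0,V)$ under $\varphi_\tau$, and for every $\omega\ge0$,
$$(1+\omega V)^{-1/2}\varphi_{\tau_\omega}(x)=\varphi_\tau(x)\,e^{-\omega a^2/2}.$$
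So the output density is proportional to $\varphi_\tau(x)$ on $\{S=0\}$, and to $\frac13\varphi_\tau(x)\,\mathbb Ee^{-\Omega'a^2/2}$ on $\{S=1\}$.

Replace $\Omega'$ by $\Omega$. This changes the unnormalized density by at most $V\,\mathbb E|\Omega-\Omega'|\le Cn^{-2}$ in $L^1$, and the total mass is at least one. The resulting law is therefore within $Cn^{-2}$ of the output in total variation. By (13), it satisfies
$$s(x)=\frac1{2+2\cosh a}=\sigma(a)\sigma(-a).$$
Under this law, $X$ is a mixture of centered Gaussians with covariances at most $2I$. So Assumptions 1–3 hold with $\mu=2$ and $|\theta_*|_1\le2\sqrt V|\nu|_1$.

Finally, $P(S=0)\ge3/4$, and $a\sim N(0,V)$ given $S=0$. With $N$ standard normal,
$$\mathrm{Var}\,s(X)\ge\tfrac34\,\mathrm{Var}\,\sigma'(\sqrt VN).$$
As $V\to0$, the variable $(\sigma'(\sqrt VN)-1/4)/V$ tends to $-N^2/16$ in $L^2$. The variance on the right is also continuous and positive for $0<V\le1$. Hence $\mathrm{Var}\,s(X)\ge c_0V^2$. ∎
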